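\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Law}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathsf X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\bf\Large Disagreement Cancels the Penalty Bias in Decentralized\\[3pt] Proximal Stochastic Gradient Langevin Dynamics}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Decentralized proximal stochastic gradient Langevin dynamics (DE-PSGLD) enforces a convex constraint by a Moreau--Yosida penalty. The penalty lets mass leak out of the constraint set, while disagreement between the agents pushes mass inward. We determine the net effect. For a smooth convex body, stepsize $\eta$ and penalty parameter $\gamma$ proportional to $\eta$, the algorithm samples the Gibbs distribution on a body whose boundary is displaced by $\beta\sqrt\eta$, up to a 2-Wasserstein error $O(\eta^{3/4})$. The number $\beta$ depends only on the communication matrix and on $\eta/\gamma$. It is positive for one agent, but changes sign on every connected network of at least four agents with a positive semidefinite communication matrix. On complete graphs, stars, rings and tori we locate its zeros up to absolute constants. At a zero, the last iterate of every agent reaches accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-4/3})$ iterations, compared with the earlier bound $\tilde O(\varepsilon^{-18})$. No stable choice of constant parameters gives a smaller exponent.
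\end{abstract}

\section{Introduction}
In decentralized Bayesian learning, $N$ agents on a connected graph each hold part of a data set and exchange parameter vectors only with their neighbors. Agent $i$ knows a potential $f_i$ built from its own data. When the parameter must lie in a convex body $\K\subset\R^d$, the common target is
\begin{equation}
\pi(dx)\propto e^{-f(x)}\one_{\K}(x)\,dx,\qquad f=\sum_{i=1}^Nf_i .
\end{equation}
Islam and Zhu \cite{IZ} introduced DE-PSGLD for this task. Each agent averages with its neighbors, takes a stochastic Langevin step, and is pushed toward $\K$ if it is outside.

Their error bound adds the bias of the penalty to the consensus error. Yet in their one-dimensional experiment the decentralized samples put less mass outside $\K$ than the centralized ones. This suggests that the two errors have opposite signs. Indeed, the network average is pushed inward as soon as one agent is infeasible, even if the average itself is feasible. We therefore ask: \emph{where does the network effectively place the boundary of $\K$, and can its disagreement put that boundary in the right place?}

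\section{Related Work}
Unconstrained decentralized SGLD was analyzed in \cite{GGHZ}. For a convex constraint, \cite{IZ} proves the 2-Wasserstein complexity $\tilde O(\varepsilon^{-18})$. Centralized penalized algorithms were studied in \cite{BDMP,GHZ,YZY}. For $d>2$, Yu, Zhang and Yu \cite{YZY} obtain $\tilde O(\varepsilon^{-6+4/d})$ for the Euler scheme and $\tilde O(\varepsilon^{-5+14/(3d)})$ for a kinetic midpoint scheme. They also show, under a mild condition, that the penalized Gibbs distribution is at distance $\Omega(\sqrt\gamma)$ from $\pi$. An analysis that passes through this distribution by the triangle inequality cannot detect a cancellation. Mirrored Langevin dynamics attains $\tilde O(\varepsilon^{-2})$ given a suitable mirror map \cite{HKRC}. Xin and Zhang \cite{XZ} obtain $\tilde O(\varepsilon^{-1})$ for centralized Moreau--Yosida sampling with a globally Lipschitz nonsmooth term, which excludes constraints. Centralized samplers with a rejection step, such as \cite{KVZ}, can have polylogarithmic dependence on the accuracy, in a different computational model.

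Boundary errors of order $\sqrt\eta$ are classical for discretized diffusions \cite{AGP}, and Gobet and Menozzi \cite{GM} correct them for stopped diffusions by moving the boundary. Mirror reflection gives weak order one \cite{BGT,LST}. It corresponds to one agent at the edge of stability, $\eta=2\gamma$, whereas the cancellation found here occurs inside the stable range and is caused by the network. Its mechanism is related to the entropic repulsion of a noisy averaging process from a wall \cite{FFNV}. In optimization, consensus error has been studied as an implicit regularizer \cite{WJ}.

Our proof borrows three ideas. Poisson equations are a standard tool for numerical invariant measures \cite{MST}. Half-space correctors and extrapolation lengths come from transport theory \cite{BSS}. The comparison of Wasserstein distances with negative Sobolev norms follows Peyre \cite{Pey}. Xin and Zhang \cite{XZ} combine that comparison with an exact stationarity identity related to our \eqref{eq:exact}.

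The contributions are the following.
\begin{itemize}
\item We identify the leading bias of DE-PSGLD as a normal displacement of the boundary. The displacement does not depend on $f$, $\K$, $d$ or the gradient noise (Theorem~\ref{thm:main}).
\item We prove that the displacement vanishes at a critical ratio $\eta/\gamma$, and we bound that ratio by the return probabilities of the network (Theorem~\ref{thm:net}).
\item We obtain the exact order of the bias and, up to a logarithm, the optimal last-iterate complexity in $\varepsilon$ of the unmodified algorithm (Corollary~\ref{cor}).
\end{itemize}
Our assumptions on the boundary, the potentials and the gradient noise are stronger than those of \cite{IZ}. We do not track the dependence of the convergence constants on the dimension or the network.

\section{Background and Problem Setup}
\subsection{Constrained Langevin Dynamics}
The distribution $\pi$ is invariant for the diffusion with generator $\A=\Delta-\nabla f\cdot\nabla$ and normal reflection at $\partial\K$. Two assumptions are in force throughout.

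\begin{assumption}
The set $\K$ is compact and convex, with nonempty interior and $C^\infty$ boundary.
\end{assumption}

\begin{assumption}
Each $f_i$ has a Lipschitz Hessian. At step $k$, agent $i$ uses the gradient of a random function $\hat f_i^{(k)}$ that is $\mu$-strongly convex and $L$-smooth, with $\E\nabla\hat f_i^{(k)}=\nabla f_i$ and $|\nabla\hat f_i^{(k)}(0)|\le L_0$. The tuples $(\hat f_i^{(k)})_{i\le N}$ are i.i.d.\ in $k$ and independent of the initial state and of the Gaussian noise.
\end{assumption}

Exact gradients are a special case. Let $P_\K$ be the projection onto $\K$ and $b$ the signed distance to $\partial\K$, positive outside. Fix $r_0\in(0,1]$ such that normal coordinates map $\partial\K\times(-3r_0,\infty)$ diffeomorphically onto $\{b>-3r_0\}$. We write $\Wc_p$ for the $p$-Wasserstein distance and $\Law$ for the law of a random variable.

\subsection{Decentralization}
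The communication matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Put $J=\one\one^\top/N$ and $\rho=\|W-J\|<1$. A bar denotes an average over agents. The DE-PSGLD recursion is
\begin{equation}\label{eq:alg}
x_i^{(k+1)}=\sum_jW_{ij}x_j^{(k)}-\eta\nabla\hat f_i^{(k)}(x_i^{(k)})-\kappa\big(x_i^{(k)}-P_\K x_i^{(k)}\big)+\sqrt{2\eta}\,w_i^{(k+1)},
\qquad \kappa:=\frac{\eta}{N\gamma},
\end{equation}
with independent standard Gaussian vectors $w_i^{(k)}$. We call the parameters \emph{stable} if $\kappa+\eta(L+\mu)\le1+\lambda_N$. An \emph{output} $\X^{(k)}$ is either the average $\bar x^{(k)}$ or the iterate $x_i^{(k)}$ of a fixed agent.

\section{Main Results}
For $|s|\le r_0/2$, let $\K_s=\{b\le s\}$ be the parallel body of $\K$, and let $\pi_s\propto e^{-f}\one_{\K_s}$.

\subsection{Distance Between $\pi_s$ and $\pi$}
The first lemma measures the cost of misplacing the boundary. It also gives a lower bound for every sampler that ends with a Gaussian step.

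\begin{lemma}\label{lem:dist}
Let $1<p<\infty$. There are $c,C>0$ with the following properties.

(a) $c|s|\le\Wc_p(\pi_s,\pi)\le C|s|$ for all sufficiently small $|s|$.

(b) If $\sigma>0$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $V$, then $\Wc_p(\Law(V+\sigma\xi),\pi)\ge c\min(\sigma,1)^{1+1/p}$.
\end{lemma}

\subsection{The Boundary Shift of a Network}
Near a boundary point, and in units of $\sqrt\eta$, the normal coordinates of the agents approximately follow the chain
\begin{equation}\label{eq:half}
Y_{k+1}=WY_k-\kappa(Y_k)_++\sqrt2\,w_{k+1},\qquad Y_0=0\in\R^N,
\end{equation}
where $w_k\sim\mathcal N(0,I_N)$ are independent and the positive part is taken coordinatewise.

\begin{lemma}\label{lem:beta}
For $0<\kappa<1+\lambda_N$, the limit
\begin{equation}\label{eq:beta}
\beta=\beta(W,\kappa):=\lim_{m\to\infty}\frac{\E\bar Y_m^2-2m/N}{2\,\E\bar Y_m}
\end{equation}
exists, with error $O(m^{-1/2})$, and is continuous in $\kappa$. If $N=1$, then $\beta>0$.
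\end{lemma}

We call $\kappa$ \emph{critical} if $\beta(W,\kappa)=0$. To locate critical values, define
\[
\sigma_{\ell,i}=\sum_{l=0}^{\ell-1}(W^{2l})_{ii},\qquad
s_\ell=\frac1N\sum_i\Big(2\sigma_{\ell,i}-\frac2N\Big)^{1/2},
\]
\[
\tau_i=\sum_{l\ge0}\Big((W^{2l})_{ii}-\frac1N\Big),\qquad
\tau=\Big(\frac1N\sum_i\tau_i^2\Big)^{1/2}.
\]
Without potential or penalty, $2\eta\tau_i$ is the stationary variance of each coordinate of $x_i-\bar x$.

\begin{theorem}\label{thm:net}
Let $N\ge2$ and $0<\kappa<1+\lambda_N$.

(a) There is an absolute constant $c_0>0$ such that $\beta>0$ whenever $N\kappa\tau\le c_0$.

(b) For $\xi\sim\mathcal N(0,1)$ and every $\ell\ge1$,
\begin{equation}\label{eq:upper}
\E(\beta+s_\ell\xi)_+^2\le\frac2N\Big(\frac1\kappa+\ell-1\Big).
\end{equation}
In particular, $\beta<0$ if $\kappa>2/(N-1)$.

(c) If $(N-1)(1+\lambda_N)>2$, a critical value $\kappa_*\le2/(N-1)$ exists.

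(d) Suppose that $N\ge3$, $W\succeq0$, $\lambda_2=\lambda_3$, and each $W^{2l}$ has constant diagonal. Then for every critical value, $\gamma_*=\eta/(N\kappa_*)$ satisfies
$\eta\tau/24\le\gamma_*\le\eta\tau/c_0$.
\end{theorem}

Part (c) covers every $W\succeq0$ with $N\ge4$. Part (d) says that the critical penalty parameter equals the consensus variance up to absolute constants.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Fix $\kappa\in(0,1+\lambda_N)$ and $p\in(1,\infty)$. There are $C,\eta_0>0$ such that, for $\eta\le\eta_0$, the chain \eqref{eq:alg} has a unique invariant law and every output satisfies
\begin{equation}\label{eq:main}
\Wc_p\big(\Law(\X^{(k)}),\pi_{\beta\sqrt\eta}\big)\le C(1-\mu\eta)^k\big(1+\|x^{(0)}\|_{L^p}\big)+C\eta^{\frac12+\frac1{2p}}.
\end{equation}
Moreover, for $\phi\in C_b^2(\R^d)$, the stationary output $\X^{(\infty)}$ satisfies
\begin{equation}\label{eq:weak}
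\big|\E\phi(\X^{(\infty)})-\pi_{\beta\sqrt\eta}(\phi)\big|\le C\eta\|\phi\|_{C^2}.
\end{equation}
The constants depend on $p$, $W$ and the data in the assumptions, and are locally uniform in $\kappa$.
\end{theorem}

\begin{corollary}\label{cor}
Let $1<p<\infty$.

(a) For fixed $\kappa\in(0,1+\lambda_N)$, as $\eta\to0$,
\[
\Wc_p\big(\Law(\X^{(\infty)}),\pi\big)\asymp
\begin{cases}\eta^{1/2},&\beta\ne0,\\ \eta^{(p+1)/(2p)},&\beta=0.\end{cases}
\]

(b) Start all agents at a point $x_0\in\K$. For critical $\kappa$ and a suitable $\eta\asymp\varepsilon^{2p/(p+1)}$, every output has $\Wc_p$ error at most $\varepsilon$ after $O(\varepsilon^{-2p/(p+1)}\log(1/\varepsilon))$ iterations.

(c) From the same start, for small $\varepsilon$ and any stable $(\eta,\gamma)$, an output needs at least $c\,\varepsilon^{-2p/(p+1)}$ iterations to reach that error, with $c>0$ independent of $\eta$ and $\gamma$.
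\end{corollary}

For $p=2$ the exponent is $4/3$, and it suffices to find $\kappa$ near a critical value with $|\beta|=O(\eta^{1/4})$. This calibration uses only the chain \eqref{eq:half}, so it needs no data.

Theorems~\ref{thm:main} and~\ref{thm:net} and Corollary~\ref{cor} are proved in Appendices~\ref{app:main}, \ref{app:net} and~\ref{app:cor}, respectively. All lemmas are proved in Appendix~\ref{app:lem}.

\section{Examples}
For $N\ge4$, Theorem~\ref{thm:net} gives the following orders, with absolute constants. Here $\mathsf L$ is the graph Laplacian.
\begin{center}
\begin{tabular}{llc}
Network & $W$ & $\gamma_*/\eta$\\\hline
Fully connected & $I-\mathsf L/N$ & $\Theta(1)$\\
Square two-dimensional torus & $I-\mathsf L/8$ & $\Theta(\log N)$\\
Ring & $I-\mathsf L/4$ & $\Theta(N)$\\
Star & $I-\mathsf L/N$ & $\Theta(N)$
\end{tabular}
\end{center}
The first three rows follow from part (d), since there $N\tau=\sum_{j\ge2}(1-\lambda_j^2)^{-1}$. For the star, $\tau\le(1-\rho^2)^{-1}\le N$ gives the upper bound. For the lower bound, \eqref{eq:upper} yields $\gamma_*/\eta\ge s_\ell^2/4-(\ell-1)/N$. Use $\ell=1$ and $\ell=N$, noting that $\sigma_{N,i}\ge N/16$ at each leaf.

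The regression experiment of \cite{IZ} has $N=20$ and $\kappa=1/2$. For these values $\beta<0$ on every connected network with $\lambda_N>-1/2$.

\section{Conclusion}
To leading order, DE-PSGLD samples the correct potential on a displaced domain, and the network can reduce the displacement to zero. The remaining error has the order forced by the last Gaussian step. We have not proved that the critical value is unique, and the condition for its existence does not cover $N=2$. Bodies with corners and the dependence on the dimension are also left open.

{\small
\begin{thebibliography}{99}
\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. \emph{Comm. Pure Appl. Math.} 12, 1959.
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
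\bibitem{AGP} S. Asmussen, P. Glynn, J. Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5, 1995.
\bibitem{BSS} C. Bardos, R. Santos, R. Sentis. Diffusion approximation and computation of the critical size. \emph{Trans. Amer. Math. Soc.} 284, 1984.
\bibitem{BGT} M. Bossy, E. Gobet, D. Talay. A symmetrized Euler scheme for an efficient approximation of reflected diffusions. \emph{J. Appl. Probab.} 41, 2004.
\bibitem{BDMP} N. Brosse, A. Durmus, \'E. Moulines, M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017.
\bibitem{FFNV} P. Ferrari, L. Fontes, B. Niederhauser, M. Vachkovskaia. The serial harness interacting with a wall. \emph{Stochastic Process. Appl.} 114, 2004.
\bibitem{GM} E. Gobet, S. Menozzi. Stopped diffusion processes: boundary corrections and overshoot. \emph{Stochastic Process. Appl.} 120, 2010.
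\bibitem{GGHZ} M. G\"urb\"uzbalaban, X. Gao, Y. Hu, L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. \emph{JMLR} 22, 2021.
\bibitem{GHZ} M. G\"urb\"uzbalaban, Y. Hu, L. Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. \emph{JMLR} 25, 2024.
\bibitem{HKRC} Y.-P. Hsieh, A. Kavis, P. Rolland, V. Cevher. Mirrored Langevin dynamics. \emph{NeurIPS}, 2018.
\bibitem{IZ} M. R. Islam, L. Zhu. Decentralized proximal stochastic gradient Langevin dynamics. arXiv:2605.00723.
\bibitem{KVZ} Y. Kook, S. Vempala, M. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. \emph{NeurIPS}, 2024.
\bibitem{LST} B. Leimkuhler, A. Sharma, M. Tretyakov. Simplest random walk for approximating Robin boundary value problems and ergodic limits of reflected diffusions. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{MST} J. Mattingly, A. Stuart, M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.} 48, 2010.
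\bibitem{Pey} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM COCV} 24, 2018.
\bibitem{WJ} Z. Wang, M. Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.
\bibitem{XZ} Y. Xin, Z. Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193.
\bibitem{YZY} Y. Yu, S. Zhang, L. Yu. Randomized midpoint method for log-concave sampling under constraints. arXiv:2405.15379.
\end{thebibliography}}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The argument has four steps.
\begin{enumerate}
\item Bound the stationary density uniformly in the stepsize.
\item Show that $\E\A u(\bar X)$ is small when $u$ satisfies the Neumann condition on the displaced boundary.
\item Replace the average by a single agent.
\item Solve the Neumann problem and pass to $\Wc_p$.
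\end{enumerate}

Put $h=\sqrt\eta$, always assumed small, and $t_0=h^2/N$. Let $\tilde b$ be a smooth nondecreasing function of $b$, equal to $b$ on $\{b\ge-r_0\}$ and constant on $\{b\le-2r_0\}$. The field $n=\nabla\tilde b$ and its derivatives are bounded. For a state $X\in\R^{Nd}$, define
\[
Z_i=\frac{X_i-\bar X}h,\qquad y_i=\frac{\tilde b(X_i)}h,\qquad
R=\frac1h\dist\big(X,\{(x,\dots,x):x\in\K\}\big),
\]
\[
g=g(y)=\frac\kappa N\sum_i(y_i)_+,\qquad G=\frac\kappa N\sum_i(y_i)_+n(X_i),\qquad D=-hG-t_0\sum_i\nabla\hat f_i(X_i).
\]
A prime denotes the value after one step with Gaussian noise $w$. Thus $\bar X'=\bar X+D+\sqrt2h\bar w$. The definitions give
\begin{equation}\label{eq:basic}
\begin{gathered}
|Z|\le R,\qquad b(X_i)_+,\ b(\bar X)_+\le hR,\qquad |G|\le g\le2R,\qquad |\nabla\hat f_i(X_i)|\le C(1+hR),\\
|X_i'-\bar X|\le C_0h(1+R+|w|),\qquad |b(\bar X)|\le hR\ \text{ on }\{g>0\}.
\end{gathered}
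\end{equation}
The symbol $\Theta$ stands for a factor $Ce^{C(R+|w|)}$, whose constants may change from line to line.

\subsection{Uniform bounds on the stationary law}
\begin{lemma}\label{lem:stab}
For stable parameters, one step of \eqref{eq:alg} with given noise and minibatch is $(1-\mu\eta)$-Lipschitz. For fixed $\kappa$ and small $h$, there is $\theta<1$, independent of $h$, such that
\begin{equation}\label{eq:R}
R'\le\theta R+1+\sqrt2|w|.
\end{equation}
The invariant law exists and is unique, and under it $\E e^{\lambda R}\le C_\lambda$ for every $\lambda$.
\end{lemma}

From now on $X$ is stationary, and $\X$ is $\bar X$ or one of the $X_i$.

\begin{lemma}\label{lem:dens}
For every $\lambda\ge0$ and measurable $\phi\ge0$,
$\ \E[e^{\lambda R}\phi(\X)]\le C_\lambda\int e^{-b_+/h}\phi\,dx$.
\end{lemma}

Fix $p\in[1,\infty)$, with conjugate exponent $q$. We write $a\simeq a'$ if $|a-a'|\le Ch^{1+1/p}$. Call a random variable \emph{negligible} if its absolute value is at most
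\[
\Theta\,\big(h^2+he^{-c|b(\bar X)|/h}\big)S(\bar X)
\]
for a deterministic function $S\ge0$ with $\|S\|_{L^q}\le C$. Since $\|e^{-c|b|/h}\|_{L^p}\le Ch^{1/p}$, Lemma~\ref{lem:dens} and H\"older's inequality show that a negligible variable has expectation $\simeq0$.

By \eqref{eq:basic}, $h\Theta S(\bar X)\one_{g>0}$ is negligible. So is $h^{-1}\Theta e^{-c|b(\bar X)|/h}S(\bar X)\one_{b(\bar X)\le-r_0}$. In the terms below that carry a factor $\one_{g>0}$ or $e^{-c|b(\bar X)|/h}$, we may therefore assume $b(\bar X)>-r_0$. There $|n|=1$ and $(\nabla n)n=0$.

We also use the following inequality. If a locally Lipschitz function $\Phi$ vanishes on $\{b=\beta h\}$, then
\begin{equation}\label{eq:hardy}
\int_{b>-r_0}e^{-|b|/h}|\Phi|\le Ch\int_{b>-r_0}e^{-|b|/h}|n\cdot\nabla\Phi|.
\end{equation}
To see it, replace the weight by the comparable weight $e^{-|b-\beta h|/h}$, integrate $n\cdot\nabla\Phi$ along normal lines, and apply Fubini's theorem. The Jacobian of normal coordinates changes by at most a factor $e^{Cr}$ over a distance $r$, which is harmless for small $h$.

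\subsection{The network average}
Let $g_1(y)=g(y)(\bar y-g(y)/2)$, and let $Q$ be the transition operator of \eqref{eq:half}.

\begin{lemma}\label{lem:corr}
There are locally Lipschitz functions $\psi:\R^N\to\R$ and $\chi:\R^N\to\R^N$ and a constant $a>0$ such that
\[
(Q-I)\psi=g_1-\beta g,\qquad \chi-(W-J)Q\chi=y_+,
\]
and $|\psi|+|\nabla\psi|+|\chi|+|\nabla\chi|\le Ce^{a\bar y+C(|y-\bar y\one|+\bar y_+)}$.
\end{lemma}

Let $u\in C^3(\R^d)$ be supported in a fixed ball, with $\|u\|_{W^{3,q}}\le1$ and $n\cdot\nabla u=0$ on $\{b=\beta h\}$. We prove that
\begin{equation}\label{eq:stein}
\E\A u(\bar X)\simeq0.
\end{equation}

\paragraph{An exact identity.}
Let $B_t$ be the Fourier multiplier with symbol $t|\xi|^2/(e^{t|\xi|^2}-1)$, and put $v=B_{t_0}u$. Comparing symbols gives $e^{t_0\Delta}(v-t_0\Delta u)=v$. Stationarity, tested on $v-t_0\Delta u$, yields
\begin{equation}\label{eq:exact}
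t_0\,\E\Delta u(\bar X)=\E[v(\bar X)-v(\bar X+D)].
\end{equation}
The kernel of $B_{t_0}$ is an even Schwartz function of integral one, rescaled by $h$. Put $\varrho_h(x)=h^{-d}(1+|x|/h)^{-d-1}$ and $S=\varrho_h*\sum_{j\le3}|\nabla^ju|$. Then $\|S\|_{L^q}\le C$, and
\begin{equation}\label{eq:smooth}
|\nabla^jv(x+h\xi)|\le C(1+|\xi|)^{d+1}S(x)\quad(j\le3),\qquad
\|\nabla^j(v-u)\|_{L^q}\le Ch^{3-j}\quad(j=1,2).
\end{equation}
Below, functions on $\R^d$ are evaluated at $\bar X$ unless indicated otherwise. Expanding \eqref{eq:exact} to second order leaves a negligible remainder, so
\begin{equation}\label{eq:taylor}
\E\Delta u\simeq\E\sum_i\nabla f_i(X_i)\cdot\nabla v+N\,\E\Big[\frac1hG\cdot\nabla v-\frac12\nabla^2v(G,G)\Big].
\end{equation}

\paragraph{The gradient term.}
We have $\sum_i\nabla f_i(X_i)=\nabla f+h\sum_i(\nabla^2f_i)Z_i+O(h^2R^2)$. Fix $i$ and put $F=(\nabla^2f_i)\nabla v$. Then $|F(\bar X')-F(\bar X)|\le h\Theta S$, and
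\begin{equation}\label{eq:Z}
Z_j'=(WZ)_j-\kappa(y_j)_+n(X_j)+G+\sqrt2(w_j-\bar w)+O(h\Theta).
\end{equation}
By stationarity, the numbers $m_j=h\E[F\cdot Z_j]$ satisfy $m\simeq Wm$. They sum to zero and $\rho<1$, so $m\simeq0$. By \eqref{eq:smooth} and Lemma~\ref{lem:dens}, the first term of \eqref{eq:taylor} is therefore $\simeq\E[\nabla f\cdot\nabla u]$.

\paragraph{The boundary term.}
Define
\[
\alpha=\nabla^2v(n,n),\qquad T=(\nabla n)\nabla v,\qquad\zeta_i=Z_i\cdot T,\qquad
e_v=n\cdot\nabla v-(b-\beta h)\nabla^2v(n,n).
\]
Taylor's formula gives $n(X_i)=n+h(\nabla n)Z_i+O(h^2R^2)$ and $y_i=\tilde b/h+n\cdot Z_i+O(hR^2)$. Up to a negligible variable, the bracket in \eqref{eq:taylor} is thus
\begin{equation}\label{eq:three}
\frac gh\,e_v\one_{b>-r_0}+\alpha\,(g_1-\beta g)(y)+\frac\kappa N\langle y_+,\zeta\rangle.
\end{equation}
We show that each of the three terms has expectation $\simeq0$.

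For the first, define $e_u$ in the same way as $e_v$. It vanishes on $\{b=\beta h\}$, and $n\cdot\nabla e_u=-(b-\beta h)\nabla^3u(n,n,n)$. Lemma~\ref{lem:dens}, \eqref{eq:hardy} and \eqref{eq:smooth} bound the expectation by
\[
\frac Ch\int_{b>-r_0}e^{-|b|/h}\big(|e_u|+|e_v-e_u|\big)\le Ch^{1+1/p}.
\]

For the other two, expand $\tilde b(X_i')$ about $\bar X$, and use \eqref{eq:Z} and $n\cdot T=0$. On $\{b>-r_0\}$ this gives
\begin{align*}
y'&=Wy-\kappa y_++\sqrt2\,(n\cdot w_i)_i+O(h\Theta),\\
\zeta'&=W\zeta+\sqrt2\,\big(T\cdot(w_i-\bar w)\big)_i+O(h\Theta S).
\end{align*}
Given $X$, the two Gaussian vectors are independent and centered, and $(n\cdot w_i)_i$ is standard. All coordinates of $y$, of $y'$, and of the displayed approximation to $y'$ lie within $C(1+R+|w|)$ of $\tilde b(\bar X)/h$. On the segments joining these points, $\psi$, $\chi$ and their gradients are therefore bounded by $\Theta e^{-c|b(\bar X)|/h}$. Also $|\alpha(\bar X')-\alpha(\bar X)|\le h\Theta S$. Stationarity and Lemma~\ref{lem:corr} now give
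\begin{align*}
0&=\E[\alpha(\bar X')\psi(y')-\alpha\psi(y)]\simeq\E[\alpha\,(Q-I)\psi(y)]=\E[\alpha\,(g_1-\beta g)(y)],\\
0&=\E[\langle\chi(y),\zeta\rangle-\langle\chi(y'),\zeta'\rangle]\simeq\E\langle\chi(y)-(W-J)Q\chi(y),\zeta\rangle=\E\langle y_+,\zeta\rangle,
\end{align*}
where we used $J\zeta=0$. This proves \eqref{eq:stein}.

\subsection{Individual agents}
\begin{lemma}\label{lem:agent}
If $\phi\in C_c^1(\R^d)$ and $\|\nabla\phi\|_{L^q}\le C$, then $\E\phi(X_i)\simeq\E\phi(\bar X)$.
\end{lemma}
Taking $\phi=\A u$ extends \eqref{eq:stein} to every output $\X$.

\subsection{Completion of the proof}
\begin{lemma}\label{lem:transport}
Let $1<p<\infty$ and $|s|\le r_0/2$. Let $\nu$ be a probability measure on $\K_s$ with $|\nu(\phi)-\pi_s(\phi)|\le\epsilon\|\nabla\phi\|_{L^q(\K_s)}$ for all smooth $\phi$. Then $\Wc_p(\nu,\pi_s)\le C\epsilon$.
\end{lemma}

Put $s=\beta h$ and $P=P_{\K_s}$. By the $L^q$ and Schauder theories \cite{ADN} and Poincar\'e's inequality, the problem
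\[
\A u=\phi-\pi_s(\phi)\ \text{ in }\K_s,\qquad n\cdot\nabla u=0\ \text{ on }\partial\K_s
\]
has a solution with $\|u\|_{W^{3,q}(\K_s)}\le C\|\nabla\phi\|_{L^q(\K_s)}$ for $1<q<\infty$, and $\|u\|_{C^3(\K_s)}\le C\|\phi\|_{C^2}$. The constants are uniform for small $s$. Indeed, after pulling back by $x\mapsto x+sn(x)$, the isomorphism $(u,c)\mapsto(\A u+c,\,n\cdot\nabla u,\,\int u)$ depends continuously on $s$. Extend $u$ to $C_c^3(\R^d)$, with comparable norms, by higher-order reflection.

Lemma~\ref{lem:dens} and \eqref{eq:hardy}, applied to $\Phi=\A u-(\A u)\circ P$, show that replacing $\X$ by $P\X$ in $\E\A u(\X)$ costs at most $Ch^{1+1/p}\|u\|_{W^{3,q}}$. Hence
\begin{equation}\label{eq:dual}
|\E\phi(P\X)-\pi_s(\phi)|=|\E\A u(P\X)|\le Ch^{1+1/p}\|u\|_{W^{3,q}}.
\end{equation}
Lemma~\ref{lem:dens} also gives $\E|\X-P\X|^p\le Ch^{p+1}$. For $p=1$ these two bounds prove \eqref{eq:weak}. For $p>1$, together with Lemma~\ref{lem:transport}, they give $\Wc_p(\Law(\X),\pi_s)\le Ch^{1+1/p}$. The contraction in Lemma~\ref{lem:stab} then yields \eqref{eq:main}. \qed

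\section{Proof of Theorem~\ref{thm:net}}\label{app:net}
Put $\Lambda_m=\sum_{k<m}\E g(Y_k)$. Appendix~\ref{app:corr} shows that $\E g(Y_k)$ and $\E(\bar Y_k)_+$ are bounded, that $\Lambda_m\to\infty$, and that
\begin{equation}\label{eq:ratio}
\sum_{k<m}\E g_1(Y_k)=\beta\Lambda_m+O(1).
\end{equation}
In this appendix, $O(1)$ means bounded in $m$ for fixed $W$ and $\kappa$, while $c$ and $C$ are absolute constants. The \emph{free chain} is \eqref{eq:half} with $\kappa=0$. Since $W$ has nonnegative entries, it dominates the penalized chain coordinatewise when the two have the same start and noise.

\paragraph{Part (a).}
Put $s=\sqrt\tau$, $\delta=N\kappa\tau$ and $\ell=\lceil4/(1-\rho)\rceil$, and assume $\delta\le1/120$. Since $N\tau\ge\sum_i\tau_i\ge(1-\rho^2)^{-1}$, we have $\kappa\le\delta$ and $\ell\le10N\tau$. Use the norm $\|y\|=(N^{-1}\sum_iy_i^4)^{1/4}$ and the coordinates
\[
x=\bar y/s,\qquad r=\|y-\bar y\one\|/s.
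\]
In this norm $W$ is a contraction, and Riesz--Thorin interpolation gives $\|W^\ell-J\|\le(2\rho^\ell)^{1/2}\le1/4$.

Write the free chain started at $y$ as $W^ky+\Xi_k$. For $k\le\ell$, the $i$th coordinate of $\Xi_k$ has variance at most $2\tau_i+20\tau$, so $\E\|\Xi_k\|^4\le Cs^4$. By Fernique's theorem and convexity, every exponential moment of
\[
\zeta=\Big(\|\Xi_\ell\|+\ell^{-1}\sum_{k<\ell}\|\Xi_k\|\Big)\Big/s
\]
is bounded by a constant depending only on its order. By domination, the free and penalized chains differ at time $\ell$ by at most $\kappa\sum_{k<\ell}(sx_++sr+\|\Xi_k\|)$. Thus the coordinates after $\ell$ steps satisfy
\[
r'\le r/4+20\delta(x_++r)+2\zeta,\qquad|x'-x|\le10\delta(x_++r)+\zeta.
\]
For integers $j\ge0$, let $V_j=e^{r-|x+j|}$. Since $x_+\le|x+j|$,
\begin{equation}\label{eq:Vj}
Q^\ell V_j\le Ce^{r/2-3|x+j|/4}\le\tfrac12V_j+Ce^{-|x+j|/2}.
\end{equation}

The function $\varphi(x)=\log(1+e^{(x+j)/2})$ has $0\le\varphi'\le1$ and $\varphi''\ge e^{-|x+j|/2}/16$. In one step, $x$ moves by $-g/s$ plus a Gaussian of variance $2/(N\tau)\le2$. Hence
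\[
(Q-I)\varphi\ge\frac c{N\tau}e^{-|x+j|/2}-\frac gs.
\]
Sum along the chain and use $\varphi(x)-\varphi(0)\le x_+$ and \eqref{eq:Vj}. Uniformly in $j$, we obtain
\begin{equation}\label{eq:sumV}
\sum_{k<m}\E V_j(Y_k)\le CNs\Lambda_m+O(1).
\end{equation}

If $x<0$, then $g\le\kappa s\min(r,r^4/|x|^3)$. If $x\ge0$, then $g\le\kappa s(x+r)$, and $s-\bar y+g/2>0$ forces $x\le(4+r)/3$. In both cases,
\[
sg-g_1=g\,(s-\bar y+g/2)\le C\kappa\tau\sum_{j\ge0}\frac{V_j}{1+j^2}.
\]
By \eqref{eq:ratio} and \eqref{eq:sumV}, $s-\beta\le C\delta s$. Thus $\beta>0$ when $\delta$ is below an absolute constant.

\paragraph{Part (b).}
Let $\Upsilon(x)=\frac16\E(x+s_\ell\xi)_+^3$. Both $\Upsilon'(x)=\frac12\E(x+s_\ell\xi)_+^2$ and $\Upsilon''(x)=\E(x+s_\ell\xi)_+$ are convex.

Starting from $Y_{k+1}$, run $\ell-1$ free steps with the noise of the penalized chain, and call the result $Y^0$. Given $Y_k$ and $\bar w_{k+1}$, its coordinates are Gaussian with variances $2\sigma_{\ell,i}-2/N$, and their means average to $\bar Y_{k+1}$. The function $(x,s)\mapsto\E(x+s\xi)_+$ is jointly convex. Moreover, $Y^0-Y_{k+\ell}$ is nonnegative, with average $\sum_{j=k+1}^{k+\ell-1}g(Y_j)$. Therefore
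\begin{equation}\label{eq:jensen}
\E\Upsilon''(\bar Y_{k+1})\le\frac1N\sum_i\E(Y_i^0)_+\le\frac1\kappa\E g(Y_{k+\ell})+\sum_{j=k+1}^{k+\ell-1}\E g(Y_j).
\end{equation}
Since $\Upsilon''$ is convex, it increases under the heat flow. Integrating the heat equation over one step gives
\[
\E\Upsilon(\bar Y_{k+1})\le\E\Upsilon\big(\bar Y_k-g(Y_k)\big)+\frac1N\E\Upsilon''(\bar Y_{k+1}).
\]
Integrating the tangent line of $\Upsilon'$ at $\beta$ gives
\[
\Upsilon(\bar y)-\Upsilon(\bar y-g)\ge\Upsilon'(\beta)g+\Upsilon''(\beta)(g_1-\beta g).
\]
Sum over $k<m$ and use $\Upsilon\ge0$, \eqref{eq:ratio} and \eqref{eq:jensen}:
\[
\Upsilon'(\beta)\Lambda_m\le\frac1N\Big(\frac1\kappa+\ell-1\Big)\Lambda_m+O(1).
\]
This proves \eqref{eq:upper}. If $\beta\ge0$, the left side of \eqref{eq:upper} for $\ell=1$ is at least $s_1^2/2=(N-1)/N$, so $\kappa\le2/(N-1)$.

\paragraph{Parts (c) and (d).}
Part (c) follows from (a), (b) and the continuity of $\beta$. The upper bound in (d) follows from (a).

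For the lower bound, put $a_l=\sum_{j\ge2}\lambda_j^{2l}$, so that $N\tau=\sum_la_l$ and $a_0=N-1\ge2$. Let $\ell$ be the first index with $a_\ell\le3/2$. Since $\lambda_2=\lambda_3=\rho$, we have $\rho^{2\ell}\le3/4$. Hence $a_{l+\ell}\le\frac34a_l$ and $N\tau\le4\sum_{l<\ell}a_l$. At $\beta=0$, \eqref{eq:upper} gives
\[
\frac2{\kappa_*}\ge\sum_{l<\ell}(a_l-1)\ge\frac13\sum_{l<\ell}a_l\ge\frac{N\tau}{12},
\]
which is the claim. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
For $k\ge1$, and in stationarity, every output contains an independent Gaussian summand of variance at least $2\eta/N$. Part (a) therefore follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:dist} and the triangle inequality. Part (b) follows from \eqref{eq:main} with $\beta=0$.

For (c), we have $\Wc_1(\delta_{x_0},\pi)>0$, so $k\ge1$ when $\varepsilon$ is small. Lemma~\ref{lem:dist}(b) then forces $\eta\le C\varepsilon^{2p/(p+1)}$. Let $e_k$ be the root mean square distance of $x^{(k)}$ from $(x_0,\dots,x_0)$. The drift map is 1-Lipschitz and moves this point by at most $C\eta$. Hence $e_{k+1}^2\le(e_k+C\eta)^2+2Nd\eta$, and $e_k^2\le Ck\eta$ as long as $k\eta\le1$. Accuracy $\varepsilon$ thus requires $k\eta\ge c$. \qed

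\section{Proofs of the Technical Lemmas}\label{app:lem}
\subsection{Proof of Lemma~\ref{lem:stab}}
Define
\[
\Phi(X)=\tfrac12\langle X,(I-W)X\rangle+\tfrac\kappa2\sum_i\dist(X_i,\K)^2.
\]
It is convex and $(1-\lambda_N+\kappa)$-smooth. The drift map is a unit gradient step for $\Phi+\eta\sum_i\hat f_i(X_i)$, so it is $(1-\mu\eta)$-Lipschitz for stable parameters. This gives existence and uniqueness of the invariant law.

We have $h^2R^2=h^2|Z|^2+N\dist(\bar X,\K)^2$. By Jensen's inequality, $\Phi(X)\ge\frac12\min(1-\rho,\kappa)h^2R^2$. Let $X^*=(P_\K\bar X,\dots,P_\K\bar X)$, at which $\Phi$ and $\nabla\Phi$ vanish. Cocoercivity and convexity give
\[
|X-\nabla\Phi(X)-X^*|^2\le h^2R^2-(1+\lambda_N-\kappa)\Phi(X).
\]
The stochastic gradient changes $R$ by at most $Ch(1+hR)$, and the noise changes it by at most $\sqrt2|w|$. This proves \eqref{eq:R}. Iterating it from a deterministic start and applying Fatou's lemma gives the exponential moments. \qed

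\subsection{Proof of Lemma~\ref{lem:dens}}
Let $\omega_r(x)=r^{-d}e^{-|x|/r}$, so that $\omega_r(x+\xi)\le e^{|\xi|/r}\omega_r(x)$. For $A\ge\max(1,2C_0/(1-\theta))$, put
\[
M=\sup\{\E\omega_r(\bar X-x):x\in\R^d,\ r\ge Ah\}<\infty.
\]
We show that $M$ is bounded uniformly in $h$ for a suitable $A$. Until $A$ is fixed, constants do not depend on it.

\emph{Step 1: local moments.} For $\lambda\ge1$ and $r\ge Ah$, \eqref{eq:basic} and \eqref{eq:R} give
\[
\E[e^{\lambda R'}\omega_r(\bar X'-x)\mid X]\le C_\lambda e^{\lambda(1+\theta)R/2}\omega_r(\bar X-x)\le\big(\tfrac12e^{\lambda R}+C_\lambda'\big)\omega_r(\bar X-x).
\]
By stationarity,
\begin{equation}\label{eq:loc}
\E[\Theta\,\omega_r(\bar X-x)]\le CM.
\end{equation}

\emph{Step 2: the boundary flux.} Let $Ah\le r\le r_0$. Put
\[
\tilde\omega=r^{-d}\exp\big(-(1+|\cdot-x|^2/r^2)^{1/2}\big),\qquad u=r\varphi(b/r)\tilde\omega,
\]
where $\varphi$ is smooth, equal to the identity on $[-1,1]$, and locally constant outside $(-2,2)$. Then $\tilde\omega\asymp\omega_r(\cdot-x)$ and $|\nabla u|+r|\nabla^2u|\le C\tilde\omega$. Expanding $\E u(\bar X')=\E u(\bar X)$ to first order and using \eqref{eq:loc} gives $|\E[G\cdot\nabla u]|\le ChM/r$.

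We also have $|G\cdot\nabla u-g\tilde\omega|\le C(h/r)R^2\tilde\omega$. This is immediate if $g=0$ or $hR>r$. Otherwise $|b|\le hR\le r$, and it follows from $\nabla u=n\tilde\omega+b\nabla\tilde\omega$ and $|G-gn|\le ChR^2$. Consequently,
\begin{equation}\label{eq:flux}
\E[g\,\omega_r(\bar X-x)]\le ChM/r.
\end{equation}

\emph{Step 3: comparison of scales.} Let $\Gamma_t$ be the kernel of $e^{t\Delta}$, and let $r=\sqrt t\in[Ah,r_0]$. If $|b(x)|<r_0$, let $x^\circ$ be the boundary point nearest to $x$ and put $\mathcal I=\{x,2x^\circ-x\}$. Otherwise put $\mathcal I=\{x\}$. Define
\[
k_t=\sum_{z\in\mathcal I}\Gamma_t(\cdot-z),\qquad\Omega=\sum_{z\in\mathcal I}\omega_r(\cdot-z).
\]
Then $r|\nabla k_t|+r^2|\nabla^2k_t|\le C\Omega$. We claim that
\begin{equation}\label{eq:image}
|n\cdot\nabla k_t|\le C\Omega\quad\text{on }\partial\K.
\end{equation}
If $|b(x)|\ge r_0$, this follows from $|\xi||\nabla\Gamma_t(\xi)|\le C\omega_r(\xi)$. Otherwise, let $\xi\in\partial\K$. Since $x^\circ$ is the boundary point nearest to each $z\in\mathcal I$, we have $|\xi-x^\circ|\le2|\xi-z|$. Thus $|\xi-x^\circ||\nabla k_t(\xi)|\le C\Omega(\xi)$. We may therefore replace $n(\xi)$ by $n(x^\circ)$ and assume that $|\xi-x^\circ|$ is small. By symmetry, $n(x^\circ)\cdot\nabla k_t$ vanishes on the tangent plane at $x^\circ$. The segment from $\xi$ to this plane has length at most $C|\xi-x^\circ|^2$ and stays at distance at least $|\xi-z|/2$ from each $z\in\mathcal I$. Integrating the Gaussian bound for $\nabla^2k_t$ along it proves \eqref{eq:image}.

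Apply \eqref{eq:image} at $P_\K X_i$ for each infeasible agent. These points lie within $2hR$ of $\bar X$, so $|G\cdot\nabla k_t|\le Cg(1+h\Theta/r^2)\Omega$. Taylor's formula and $g\le g^{1/2}\Theta$ give
\[
|k_t(\bar X+D)-k_t(\bar X)|\le C\Big(hg+\frac{h^2}r\Theta+\frac{h^2}{r^2}g^{1/2}\Theta\Big)\Omega(\bar X).
\]
Stationarity gives $\E k_{t-t_0}(\bar X)=\E k_t(\bar X+D)$ for $t>t_0$. By \eqref{eq:loc}, \eqref{eq:flux} and the Cauchy--Schwarz inequality,
\[
|\E k_{t-t_0}(\bar X)-\E k_t(\bar X)|\le CMt_0\big(t^{-1/2}+h^{1/2}t^{-5/4}\big).
\]
Fix $r_1\le r_0$ and sum in steps of $t_0$ up to time $r_1^2$. For small $h$, all $x$, and $Ah\le r\le r_1$,
\[
\E\Gamma_{r^2}(\bar X-x)\le Cr_1^{-d}+C(r_1+A^{-1/2})M.
\]
The same bound is trivial for $r\ge r_1$. Since $\omega_r\le C\,\omega_r*\Gamma_{r^2}$, it follows that $M\le Cr_1^{-d}+C(r_1+A^{-1/2})M$. Fix $r_1$ small and $A$ large to obtain $M\le C$.

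\emph{Step 4: the density.} Given $X$ and the minibatch, $\X'$ is Gaussian, with variance $2h^2$ or $2h^2/N$ and mean within $C_0h(1+R)$ of $\bar X$. Use \eqref{eq:R} and integrate out the part of $w$ that is independent of $\X'$. This gives
\[
\E[e^{\lambda R'}\phi(\X')\mid X]\le C_\lambda e^{(\lambda+1)R}\int\omega_{Ah}(\bar X-x)\phi(x)\,dx.
\]
By \eqref{eq:loc}, $\E[e^{\lambda R}\phi(\X)]\le C_\lambda\int\phi$. Finally, $1\le e^Re^{-b(\X)_+/h}$ supplies the weight. \qed

\subsection{Proofs of Lemmas~\ref{lem:beta} and~\ref{lem:corr}}\label{app:corr}
For $y\in\R^N$, put $z=y-\bar y\one$ and $R(y)=(|z|^2+N\bar y_+^2)^{1/2}$. Let $\mathcal O=(-\infty,0]^N$, and let $Q_0$ be the free transition operator. The proof of \eqref{eq:R}, applied to the half-line, gives $R(Y_{k+1})\le\theta R(Y_k)+\sqrt2|w_{k+1}|$. Thus $R(Y_k)$ has bounded exponential moments of every order. Fix $a\in(0,1/2)$ with $\rho e^{a^2}<1$. All estimates below are locally uniform in $\kappa$.

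\emph{Step 1: a Poisson equation.} The Jacobian of the drift map is $W-\kappa E_y$, where $E_y=\operatorname{diag}(\one_{y_i>0})$. Its eigenvalues lie in $[\lambda_N-\kappa,1]$. An eigenvector with eigenvalue one must be constant and annihilated by $E_y$. So off $\mathcal O$ the Jacobian has norm at most some $\vartheta<1$. Let $\hat Q$ equal $Q$ on $\mathcal O$ and $\vartheta Q$ off $\mathcal O$. The chain rule gives $|\nabla Q^kg_1|\le\hat Q^k|\nabla g_1|$ almost everywhere.

Put $\epsilon=a/\sqrt N$, $\delta=\epsilon(1-\theta)/4$ and $V=e^{\epsilon R-\delta|\bar y|}$. Since $g\le2R$,
\[
QV\le Ce^{\epsilon(1+\theta)R/2-\delta|\bar y|}\le\tfrac12V+C_1e^{-\delta|\bar y|}.
\]
For large $M$, the function $\varphi=\min(e^{\delta\bar y},M)$ satisfies $Q\varphi-\varphi\ge ce^{-\delta|\bar y|}$ on $\mathcal O$. Set $U=V+(C_1/c)(M-\varphi)+C_2$. Then $U-\hat QU\ge V/2$ on $\mathcal O$. The same holds off $\mathcal O$ once $(1-\vartheta)C_2\ge C_1+C_1M/c$. Hence $\sum_k\hat Q^kV\le2U\le Ce^{\epsilon R}$.

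Off $\mathcal O$ we have $|\bar y|\le R$, so $|\nabla g_1|\le CR\one_{\mathcal O^c}\le CV$. The series
\[
\Psi=\sum_{k\ge0}\big(Q^kg_1-Q^kg_1(0)\big)
\]
therefore converges locally uniformly, by Morrey's inequality, and $|\nabla\Psi|\le Ce^{\epsilon R}\le Ce^{a\bar y_++|z|}$. Applying $I-Q$ to the partial sums and passing to the limit gives $(I-Q)\Psi=g_1-c_*$ for a constant $c_*$.

\emph{Step 2: dependence on the disagreement.} Let $\Omega=e^{a\bar y+2|z|}$. Differentiating the Poisson equation gives $\nabla\Psi=WQ_0\nabla\Psi+F$, where $F$ vanishes on $\mathcal O$. Off $\mathcal O$ we have $\bar y_+\le\bar y+|z|$, so $|F|\le Ce^{\epsilon R}\one_{\mathcal O^c}\le C\Omega$.

Under the free chain, the average is a random walk with step variance $2/N$. The disagreement is an independent Gaussian vector with bounded covariance and mean of norm at most $|z|$. Thus $Q_0^k\Omega\le Ce^{a^2k}\Omega$, and $Q_0^k|\nabla\Psi|=O(e^{a^2k})$ at each point. Iteration gives
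\[
(I-J)\nabla\Psi=\sum_{k\ge0}(W-J)^k(I-J)Q_0^kF=O(\Omega).
\]
With $\Psi_0(x)=\Psi(x\one)$, we obtain
\begin{equation}\label{eq:Psi0}
|\Psi(y)-\Psi_0(\bar y)|\le Ce^{a\bar y+3|z|}.
\end{equation}

\emph{Step 3: dependence on the average.} The function $\Psi_0$ is Lipschitz on $(-\infty,0]$ and is $O(e^{ax})$ on $[0,\infty)$. Let $H=e^{\partial^2/N}$. Evaluating the Poisson equation at $x\one$ with $x\le0$ and using \eqref{eq:Psi0} gives $(H-I)\Psi_0=c_*+O(e^{ax})$. This is trivially true for $x>0$ as well.

In one dimension, the symbol of $B_{1/N}$ is holomorphic and rapidly decreasing on the strip $|\operatorname{Im}\xi|\le1$, so its kernel is $O(e^{-|x|})$. We may therefore apply the kernel identity $B_{1/N}(H-I)=N^{-1}\partial^2H$ to $\Psi_0$. It gives $(H\Psi_0)''=Nc_*+O(e^{ax})$. Since $H\Psi_0$ grows at most linearly at $-\infty$, we have $c_*=0$. Integrating twice,
\[
\Psi_0(x)=c_1+\beta_0x+O(e^{ax})
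\]
for some constants $c_1$ and $\beta_0$. Put $\psi=c_1+\beta_0\bar y-\Psi$. Then $|\psi|\le Ce^{a\bar y+3|z|}$ and $(Q-I)\psi=g_1-\beta_0g$. Differentiating the Gaussian kernel in $\psi=Q\psi-g_1+\beta_0g$ gives the bound on $\nabla\psi$.

\emph{Step 4: identification of the constant.} We have
\[
\sum_{k<m}\E(g_1-\beta_0g)(Y_k)=\E\psi(Y_m)-\psi(0)=O(1).
\]
Also $\sqrt2\sum_{k\le m}\bar w_k\le R(Y_m)+\sum_{k<m}g(Y_k)$. Taking expectations of positive parts gives $\Lambda_m\ge c\sqrt m-C$. Finally,
\[
\E\bar Y_m=-\Lambda_m,\qquad\E\bar Y_m^2=\frac{2m}N-2\sum_{k<m}\E g_1(Y_k).
\]
The quotient in \eqref{eq:beta} is thus $\beta_0+O(m^{-1/2})$. This proves $\beta=\beta_0$ and \eqref{eq:ratio}. Each quotient is continuous in $\kappa$ and the convergence is locally uniform, so $\beta$ is continuous.

If $N=1$, then $g_1=\kappa(1-\kappa/2)y_+^2$, so $\beta\ge0$. If $\beta=0$, then \eqref{eq:ratio} implies $(Y_k)_+\to0$ almost surely. This is impossible. The chain is a centered random walk while it is negative, so it is positive infinitely often. From $(0,1]$ it jumps above $1$ with probability bounded away from zero.

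\emph{Step 5: the second corrector.} The drift map is 1-Lipschitz, and the chain is dominated by the free chain. Hence $Q^k[(y_i)_+]$ and its gradient are both bounded by $CQ_0^k[e^{ay_i}]\le Ce^{a\bar y+a|z|+a^2k}$. The series $\chi=\sum_{k\ge0}(W-J)^kQ^k[y_+]$ therefore converges and has the required properties. \qed

\subsection{Proof of Lemma~\ref{lem:agent}}
Write $H_t=e^{th^2\Delta}$, $\sigma_k=\sigma_{k,i}$ and $\hat\sigma_k=\tau_i+k/N$. Then $0\le\hat\sigma_k-\sigma_k\le C\rho^{2k}$. On $\R^{Nd}$, define
\begin{align*}
\Phi_k(x)&=H_{\sigma_k}\phi\big((W^kx)_i\big)-H_{\hat\sigma_k}\phi(\bar x),\\
\tilde\Phi_k(x)&=H_{\sigma_{k+1}}\phi\big((W^kx)_i\big)-H_{\hat\sigma_{k+1}}\phi(\bar x).
\end{align*}
We have $\E\Phi_k(x+\sqrt2hw)=\tilde\Phi_k(x)$ and $\tilde\Phi_k(Wx)=\Phi_{k+1}(x)$. Write $X'=WX+\delta+\sqrt2hw$, where $|\delta|\le\Theta(h\one_{g>0}+h^2)$. Stationarity gives
\[
\E\Phi_k(X)-\E\Phi_{k+1}(X)=\E\big[\tilde\Phi_k(WX+\delta)-\tilde\Phi_k(WX)\big].
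\]

Compare the two terms of $\nabla\tilde\Phi_k$ on the segment from $WX$ to $WX+\delta$. Their coefficients $(W^k)_{ij}$ and $1/N$ differ by at most $\rho^k$. Their spatial arguments differ by at most $C\rho^kh(1+R)$, and both lie within $Ch(1+R)$ of $\bar X$. Their times lie in $[1,C(k+1)]$ and differ by at most $C\rho^k$. At those times, the heat kernel and its first two derivatives in the variable $x/h$ are bounded by $C(k+1)\varrho_h$. So, on the segment,
\[
|\nabla\tilde\Phi_k|\le(k+1)\rho^k\,\Theta\,(\varrho_h*|\nabla\phi|)(\bar X).
\]
Since $\phi$ has compact support and $\sigma_k\ge k/N$, $\Phi_k\to0$ uniformly. Summing over $k$ gives $\E\phi(X_i)\simeq\E H_{\tau_i}\phi(\bar X)$.

Finally, $H_{\tau_i}\phi-\phi=\Delta u_1$, where $u_1=h^2\int_0^{\tau_i}H_t\phi\,dt$ and $\|\nabla u_1\|_{L^q}\le Ch^2$. Identity \eqref{eq:exact} needs no boundary condition and applies to $u_1$. It gives
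\[
|\E\Delta u_1(\bar X)|\le\E\big[\Theta\,|D|\,h^{-2}(\varrho_h*|\nabla u_1|)(\bar X)\big].
\]
The last integrand is negligible, because $|D|\le\Theta(h\one_{g>0}+h^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:transport}}
By the Hahn--Banach theorem, there is a vector field $F$ on $\K_s$ with $\|F\|_{L^p}\le\epsilon$ and $(\nu-\pi_s)(\phi)=\int F\cdot\nabla\phi$. The curve $\nu_t=(1-t)\pi_s+t\nu$ solves the continuity equation with velocity $v_t=d(F\,dx)/d\nu_t$. The density of $\pi_s$ is bounded below on $\K_s$, so $\|v_t\|_{L^p(\nu_t)}\le C(1-t)^{-1/q}\epsilon$. A narrowly continuous solution of the continuity equation satisfies $\Wc_p(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^p(\nu_t)}dt$ \cite[Theorem~8.3.1]{AGS}. The integral is at most $C\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:dist}}
(a) The function $b$ is 1-Lipschitz, and
\[
\frac d{ds}\pi_s(b)\Big|_{s=0}=-\pi(b)\,\frac{\int_{\partial\K}e^{-f}}{\int_\K e^{-f}}>0.
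\]
This gives the lower bound. The trace and Poincar\'e inequalities give $|\pi_s(\phi)-\pi(\phi)|\le C|s|\,\|\nabla\phi\|_{L^q(\K\cup\K_s)}$. Lemma~\ref{lem:transport}, applied on the larger of the two bodies, gives the upper bound.

(b) We may assume $\sigma\le1$, by absorbing part of the Gaussian into $V$. Put $\X=V+\sigma\xi$, and suppose that $\Wc_p^p(\Law(\X),\pi)\le\epsilon\sigma^{p+1}$. An optimal coupling moves a mass of at most $\epsilon\sigma$ farther than $\sigma$. We have $\pi(b\ge-\sigma)\ge c\sigma$, and $\pi(b\ge-r)\le Cr$ for every $r>0$. Hence, for small $\epsilon$ and all $j\ge1$,
\begin{equation}\label{eq:shell}
\PP(b(\X)\ge-2\sigma)\ge c_1\sigma,\qquad\PP(b(\X)\ge-j\sigma)\le Cj\sigma,\qquad\PP(b(\X)>\sigma)\le\epsilon\sigma.
\end{equation}

The signed distance to a convex body is a maximum of affine functions with unit gradients. Thus $b(\X)\ge b(V)+\sigma\xi_1$, where $\xi_1\sim\mathcal N(0,1)$ is independent of $V$. In particular, $\PP(b(V)\ge-j\sigma)\le2Cj\sigma$. For a large constant $m$,
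\[
\PP\big(b(\X)\ge-2\sigma,\ b(V)<-m\sigma\big)\le\sum_{j\ge m}2C(j+1)\sigma\,\PP(|\xi|\ge j-2)\le\frac{c_1\sigma}2.
\]
So $\PP(b(V)\ge-m\sigma)\ge c_1\sigma/2$, and therefore $\PP(b(\X)>\sigma)\ge\PP(\xi_1>m+1)\,c_1\sigma/2$. By \eqref{eq:shell}, $\epsilon$ is bounded below by a positive constant. \qed

\end{document}
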